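\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\tilde O}
\newcommand{\tOm}{\tilde\Omega}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rk}{er}
\DeclareMathOperator{\Proj}{Proj}

\title{Optimal Private SCO for Heavy-Tailed Data\\ via $d^{1/3}$ Batch Averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaged clipping lets a differentially private (DP) optimizer work with mini-batch averages instead of per-sample gradients. We determine how many such averages privacy requires. For $n$ samples in $\R^d$ with variance $\sigma^2$, the best error of an $(\epsilon,\delta)$-DP mean estimator that sees $K$ adaptively chosen batch averages is, up to logarithmic factors,
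\[
\sigma\sqrt{\frac{\sqrt d}{n\epsilon}+\frac{d}{n\epsilon K^{3/2}}}.
\]
Hence about $d^{1/3}$ averages are necessary and sufficient for the minimax rate, whereas clipping disjoint batches uses $d^{1/2}$. The estimator locates about $K^{3/2}$ outliers from the inner products of $K$ averages. The lower bound holds for all adaptive algorithms, even with real weights. The same exponent governs stochastic convex optimization. For smooth convex losses, the optimal excess risk $\alpha$ is attained with $\tO(d^{1/3}+\sqrt{LR^2/\alpha})$ batch averages, and in high dimension both terms are necessary. We also treat strongly convex and non-smooth objectives. All upper bounds hold with high probability and allow an unbounded domain.
\end{abstract}

\section{Introduction}\label{sec:intro}

Differentially private stochastic convex optimization (DP-SCO) asks for an approximate solution of
\begin{equation}\label{eq:sco}
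\min_{x\in\mathcal X} f(x),\qquad f(x)=\E_\xi[f(x,\xi)],\qquad \mathcal X\subseteq\R^d,
\end{equation}
computed from $n$ independent records in a way that reveals little about any one of them. The quality of an output $x$ is its excess population risk $f(x)-f(x^*)$. We consider heavy-tailed gradients, for which only the variance is bounded. Write $\varphi=\sqrt d/(n\epsilon)$. A line of work that includes \citet{wang}, \citet{klz} and \citet{lr} has led to the optimal rate, which is $\varphi^{1/2}$ up to logarithms \citep{alt,lowy}.

The optimal methods clip every per-sample gradient, as DP-SGD does \citep{abadi}. A backward pass, however, returns only the average gradient of a batch. \citet{jin} therefore proposed to average first and clip once, and obtained the rate $\varphi^{2/7}$ for their algorithm AClipped-dpSGD. They left lower bounds open. Related strategies are known as batch clipping \citep{vandijk} and microbatching \citep{ponomareva}.

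The sharpest guarantees we know for this approach come from user-level privacy. Subsample about $n\epsilon$ records, split them into $K$ batches, and treat each batch as one user. The optimal user-level estimator of \citet{lowy} then estimates a gradient with squared error $\tO(\sigma^2(\varphi+d/(n\epsilon K)))$. This reaches the minimax rate at $K\approx\sqrt d$, but it protects whole batches, which is more than privacy demands. On the negative side, the oracle lower bounds of \citet{mn} charge for every record in a batch, so they do not limit the number of averages. This leaves the following question:
\textit{how many batch averages does a private algorithm need in order to be as accurate as one that sees every per-sample gradient?}

The answer is $d^{1/3}$, up to logarithms. Our results are listed below and compared with earlier work in Table~\ref{tab}. They are stated in terms of
\begin{equation}\label{eq:psi}
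\psi(K)=\sqrt{\frac{\sqrt d}{n\epsilon}+\frac{d}{n\epsilon K^{3/2}}}.
\end{equation}

\begin{itemize}
\item We give a polynomial-time mean estimator that uses $\tO(K)$ batch averages and has error $\tO(\sigma\psi(K))$ with high probability (Corollary~\ref{cor:mean}). It is private on every dataset, with no bound on the records.

\item We prove that the term $d/(n\epsilon K^{3/2})$ is unavoidable (Theorem~\ref{thm:lower}). The algorithm may choose arbitrary real weights, adapt them to the exact answers, and hide everything except its output.

\item For smooth convex losses we reach the optimal excess risk with $\tO(d^{1/3}+\sqrt{LR^2/\alpha})$ batch averages (Theorem~\ref{thm:convex}). The first term is necessary (Theorem~\ref{thm:scolower}), and the second is the non-private cost. So privacy adds $d^{1/3}$ queries to the whole run.

\item We obtain the rate $\varphi$ for strongly convex objectives and the rate $\varphi^{1/2}$ for non-smooth ones, with the same dependence of the query count on $d$ (Theorems~\ref{thm:sc} and~\ref{thm:nonsmooth}). These two results do not need the individual losses to be convex or smooth.
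\end{itemize}

\begin{table}[h]
\centering
\caption{Error and number of batch averages, with $\varphi=\sqrt d/(n\epsilon)$. Logarithms and the parameters $\sigma,G,L,\mu,R$ are omitted. A per-sample gradient counts as one average. The first row is private under a side condition discussed in Remark~\ref{rem:jin}.}\label{tab}
\smallskip
\begin{tabular}{llll}
\toprule
Reference & Setting & Error & Batch averages\\
\midrule
\citet{jin} & smooth convex & $\varphi^{2/7}$ & $\varphi^{-2/7}$\\
\citet{alt} & convex & $\varphi^{1/2}$ & one or more per record\\
\citet{lowy}, on disjoint batches & mean estimation & $\varphi^{1/2}$ & $d^{1/2}$\\
\midrule
Corollary~\ref{cor:mean} & mean estimation & $\varphi^{1/2}$ & $d^{1/3}$\\
Theorem~\ref{thm:convex} & smooth convex losses & $\varphi^{1/2}$ & $d^{1/3}+\varphi^{-1/4}$\\
Theorem~\ref{thm:sc} & smooth, strongly convex & $\varphi$ & $d^{1/3}$\\
Theorem~\ref{thm:nonsmooth} & non-smooth convex & $\varphi^{1/2}$ & $d^{1/3}\varphi^{-1}$\\
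\midrule
Theorems~\ref{thm:lower} and~\ref{thm:scolower} & all four settings & as above & at least $d^{1/3}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. The letters $c,C$ denote universal constants that may change between lines. The notation $\tO,\tOm$ hides powers of the logarithms of $n,d,1/\delta,1/\beta$ and of ratios of the scale parameters. A hypothesis $a\ge\tOm(b)$ means that $a/b$ exceeds a suitable such factor. Throughout, $0<\epsilon\le1$.

\subsection{Settings}

\begin{assumption}\label{as:pop}
The set $\mathcal X$ is closed and convex, possibly $\R^d$. The population risk $f$ is convex and has a minimizer $x^*\in\mathcal X$ with $\|x^0-x^*\|\le R$, where $x^0\in\mathcal X$ is the starting point. On $\mathcal X_R=\{x\in\mathcal X:\|x-x^0\|\le R\}$, the vector $\nabla f(x)=\E_\xi\nabla f(x,\xi)$ is a subgradient of $f$, and
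\[
\E_\xi\|\nabla f(x,\xi)-\nabla f(x)\|^2\le\sigma^2,\qquad \|\nabla f(x)\|\le G .
\]
The numbers $R,\sigma,G$ are known.
\end{assumption}

If $f$ is $L$-smooth and $\nabla f(x^*)=0$, as in \citet{jin}, one may take $G=2LR$. For their $(\nu,M_\nu)$-H\"older gradients one may take $G=M_\nu(2R)^\nu$. The next assumption is used only where stated.

\begin{assumption}\label{as:smooth}
For every $\xi$, the loss $f(\cdot,\xi)$ is convex and has an $L$-Lipschitz gradient.
\end{assumption}

\subsection*{Batch averages}

\begin{definition}
A \emph{batch average} is the answer $|B|^{-1}\sum_{j\in B}\nabla f(x,\xi_j)$ to a query $(x,B)$ with $B\subseteq[n]$. A \emph{weighted query} $(x,w)$ with $w\in\R^n$ returns $\sum_jw_j\nabla f(x,\xi_j)$. In mean estimation, vectors $g_1,\dots,g_n\in\R^d$ replace the gradients.
\end{definition}

An algorithm has no other access to the data. It may choose each query using its coins and all earlier answers, and we count queries in the worst case. Our upper bounds use only batch averages. Our lower bounds allow weighted queries.

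\subsection{Differential privacy}

\begin{definition}[\citealp{dmns}]
Two laws $P,Q$ are $(\epsilon,\delta)$-close if $P(E)\le e^\epsilon Q(E)+\delta$ and $Q(E)\le e^\epsilon P(E)+\delta$ for all events $E$. An algorithm is $(\epsilon,\delta)$-DP if its output laws are $(\epsilon,\delta)$-close on any two datasets that differ in one record.
\end{definition}

We use the Laplace and Gaussian mechanisms and basic composition \citep{dr}. We also use amplification: a $(1,\delta)$-DP algorithm run on $\lfloor n\epsilon/2\rfloor$ records drawn without replacement is $(\epsilon,\delta)$-DP \citep{bbg}.

\section{Mean estimation oracle with batch averages}\label{sec:mean}

We first explain the exponent. Suppose that no record holds more than a share $1/s$ of $\sum_j\|g_j\|^2\approx n\sigma^2$. Then noise of squared norm $\sigma^2d/(ns)$ makes the mean private. Enforcing this condition affects about $s$ records and costs a squared bias of $\sigma^2s/n$, so the best choice is $s=\sqrt d$. Clipping $K$ batches achieves $s=K$.

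But $K$ answers also have $K^2$ inner products. The answers reveal the top $K$ directions of the data. Once these are damped, the remaining variance is spread out, and the inner products become less noisy by a factor $\sqrt K$. Records with share $K^{-3/2}$ can then be identified by their index, and a single weighted query down-weights all of them. The damped directions are protected by noise shaped like the data.

\subsection{Outlier scores from batch averages}

Assume $G\ge\sigma$, increasing $G$ if necessary. Fix integers $\Lambda\ge C_0\ln(2ndG/\sigma)$ and $r\ge\Lambda^{12}$, where $C_0$ is a large constant, and assume $n\ge8r^{3/2}$. Put
\begin{equation}\label{eq:par}
\theta=r^{-1/2},\qquad k=r\Lambda^8,\qquad H=\Lambda^2,\qquad \gamma=\Lambda^3,\qquad \kappa=n\sigma^2\Lambda^2/r .
\end{equation}
A probability is \emph{negligible} if it is at most $(nd\Lambda)^{O(1)}e^{-\Lambda}$, and hence at most $e^{-\Lambda/2}$. We write \emph{w.h.p.}\ for ``except with negligible probability''.

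For a matrix $X$, define its ridge leverage scores and its effective rank by
\[
P(X)=X(I+X^\top X)^{-1}X^\top,\qquad \tau_j(X)=P(X)_{jj},\qquad \rk(X)=\sum_j\tau_j(X).
\]
Thus $\rk(X)=\sum_l s_l^2/(1+s_l^2)$, where the $s_l$ are the singular values of $X$. By interlacing, a rank-one change of $X$ changes $\rk(X)$ by at most $1$. Shrinking rows cannot increase it.

A \emph{sketch} is a $k\times n$ matrix of independent random entries $\pm k^{-1/2}$. For three independent sketches $S_0,S_1,S_2$, let $Y_l=S_lX$ and
\begin{equation}\label{eq:score}
\widehat\tau(X)=\diag\big(S_1^\top Y_1(I+Y_0^\top Y_0)^{-1}Y_2^\top S_2\big)\in\R^n .
\end{equation}
This estimates all $n$ scores from $3k$ weighted queries. Let $e(X)=\widehat\tau(X)-\tau(X)$.

\begin{lemma}\label{lem:score}
Fix a matrix $X\in\R^{n\times(d+1)}$ with $\rk(X)\le r$.
\begin{itemize}
\item[(a)] W.h.p., $|e_j(X)|\le C\Lambda^{-3}(\tau_j(X)+\theta)$ for all $j$.
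\item[(b)] Suppose $\max_j\tau_j(X)\le3\theta$. Fix a diagonal matrix $D$ with one diagonal entry $0$ and the others in $[0.9,1.1]$, and a set $\mathcal J$ of at most $4r^{3/2}$ indices. If the same sketches are used for $X$ and $DX$, then w.h.p.
\[
\big\|\big(e(X)-e(DX)\big)_{\mathcal J}\big\|\le C\Lambda^{-3}\theta\,\|D-I\|_F .
\]
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:score}. Part (b) is needed for privacy, because every record affects the estimated score of every other record.

\subsection{Private mean estimator}

Algorithm~\ref{alg:mean} appends a constant coordinate to each record, which removes the need for an accurate center. Let $A$ be the matrix with rows $a_j=(g_j,G)/\sqrt\kappa$. For a vector $u$ of log-weights, let $X(u)=\diag(e^{u_j/2})A$.

Extremely large records are removed first. Arrange $[n]$ as the leaves of a balanced binary tree with $h=\lceil\log_2n\rceil+1$ levels. For a node $v$, let $s_v$ be the largest norm among $2\Lambda$ independent randomly signed sums $\sum_{j\in v}\pm a_j$. A node at depth $t$ is \emph{heavy} if $s_v>e^\Lambda n^{t+1}$.

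\begin{algorithm}[h]
\caption{Averaged filtering (AFilter)}\label{alg:mean}
\textbf{Input}: query access to $g_1,\dots,g_n$; parameters $\sigma,G,\Lambda,r$ and \eqref{eq:par}.
\begin{algorithmic}[1]
\STATE Search the tree from the root, expanding only heavy nodes, and stop early if $6h\Lambda^2$ are found. Let $N_{\rm h}$ be the number found.
\STATE Draw a sketch $S$ and set $q=\max\{N_{\rm h}/h,\ \rk(SA)-r/8\}$. If $q+\mathrm{Lap}(2\Lambda)>3\Lambda^2$, \textbf{return} $0$.
\STATE Set the rows of $A$ at the heavy leaves found to zero, and let $u^0=0$.
\FOR{$t=0$ \textbf{to} $2\Lambda^3-1$}
\STATE With fresh sketches, compute $\widehat\rho=\widehat\tau(X(u^t))/\theta-\one+u^t/H$.
\STATE $u^{t+1}=\Proj_{[-H,0]^n}\big(u^t-\tfrac15\min\{\widehat\rho,\one\}\big)$, with the minimum taken entrywise.
\ENDFOR
\STATE With $X=X(u^{2\Lambda^3})$, compute $y=X^\top(\one+\gamma\zeta)+\gamma^2\sqrt\theta\,z$, where $\zeta\sim\mathcal N(0,I_n)$ and $z\sim\mathcal N(0,I_{d+1})$.
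\STATE \textbf{return} $\widehat g=G\,(y_1,\dots,y_d)/y_{d+1}$.
\end{algorithmic}
\end{algorithm}

Several ingredients are known. Line 2 is propose-test-release \citep{dl}. Ridge leverage scores are due to \citet{am}, and reweighting rows to flatten leverage appears in \citet{clmmps}. Noise shaped by the data was used by \citet{bgsuz} and was combined with stable leverage filters by \citet{bhs} and \citet{kdh}. Those filters read every record. Ours must remain stable when it sees only the estimates \eqref{eq:score}, and for this reason it is built as gradient descent on a strongly convex potential.

Call $A$ \emph{admissible} if $\rk(A)\le r$ and all its rows have norm at most $e^{H/4}$.

\begin{lemma}\label{lem:filter}
Let $A$ be admissible and let $u$ be the result of lines 4--7.
\begin{itemize}
\item[(a)] W.h.p., $\max_j\tau_j(X(u))\le3\theta$, and $u$ has at most $2r^{3/2}$ nonzero entries.
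\item[(b)] Let $u'$ be the result, with the same sketches, when row $i$ of $A$ is set to zero. W.h.p., $\sum_{j\ne i}(u_j-u_j')^2\le1$.
\end{itemize}
\end{lemma}

\begin{theorem}[Privacy guarantee]\label{thm:privacy}
Algorithm~\ref{alg:mean} is $(1/\Lambda,e^{-\Lambda/2})$-DP on $(\R^d)^n$. It can be implemented with $r\Lambda^{O(1)}$ batch averages and polynomially many arithmetic operations.
\end{theorem}

We state accuracy for adapted sequences, since Section~\ref{sec:nonsmooth} needs this form.

\begin{theorem}[Estimation error]\label{thm:accuracy}
Let $g_1,\dots,g_n$ be adapted to a filtration $(\mathcal F_j)$ that is independent of the coins of Algorithm~\ref{alg:mean}. Suppose that $\E[\|g_j-g_\circ\|^2\mid\mathcal F_{j-1}]\le\sigma^2$ for a fixed unknown $g_\circ$ with $\|g_\circ\|\le G$. Let $\bar g=\frac1n\sum_j\E[g_j\mid\mathcal F_{j-1}]$. With probability at least $1-e^{-\Lambda/2}$,
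\[
\|\widehat g-\bar g\|\le\Lambda^{O(1)}\sigma\sqrt{\frac{r^{3/2}+d\,r^{-3/2}}{n}} .
\]
\end{theorem}

These three statements are proved in Appendices~\ref{app:filter}--\ref{app:accuracy}. In all applications we take
\begin{equation}\label{eq:r}
\Lambda=\Big\lceil C_0\ln\frac{2ndG}{\sigma\delta\beta}\Big\rceil,\qquad r=\max\big\{\Lambda^{12},\ \lceil\min\{K,d^{1/3}\}\rceil\big\}.
\end{equation}
Running the algorithm on $\lfloor n\epsilon/2\rfloor$ random records gives the following.

\begin{corollary}\label{cor:mean}
Let $K\ge1$ and $n\ge\tOm(\sqrt d/\epsilon)$. There is an $(\epsilon,\delta)$-DP algorithm that uses $\tO(K)$ batch averages and has the following guarantee. For i.i.d.\ data with mean $g_\star$, $\|g_\star\|\le G$ and $\E\|g_j-g_\star\|^2\le\sigma^2$, its error is $\tO(\sigma\psi(K))$ with probability at least $1-\beta$.
\end{corollary}

The bound $G$ on the mean enters only through logarithms.

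\subsection{Lower bound}

\begin{theorem}[Lower bound]\label{thm:lower}
There are constants $c,C>0$ for which the following holds. Let $n,d\ge C$, $1/n\le\epsilon\le1$, $\delta\le n^{-2}$, $K\ge1$, and
\[
0<\alpha\le\alpha_K:=\frac{c\,\sigma}{\ln^3n}\sqrt{\frac{d}{n\epsilon K^{3/2}}} .
\]
For every $(\epsilon,\delta)$-DP estimator $\widehat g$ that makes at most $K$ weighted queries, there is a Gaussian distribution with mean $g_\star$, $\|g_\star\|\le\alpha$ and $\E\|g_j-g_\star\|^2\le\sigma^2$ on which $\PP\{\|\widehat g-g_\star\|\ge c\alpha\}\ge1/4$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The data lie in a random subspace of dimension about $K$, and one record is moved in an independent direction. The Gram matrix of the answers has a shifted Wishart law, which yields the exact likelihood ratio for any adaptive strategy. It shows that a record with share below $K^{-3/2}$ cannot be detected, so only noise can hide it. The argument is a tracing attack in the spirit of \citet{dssuv}. Wishart matrices were used for adaptive query lower bounds by \citet{bhsw}.

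\begin{remark}
Even with full access to the data, the error is $\Omega(\sigma\varphi^{1/2})$ when $\varphi\le1$ and $\delta\le c\min\{1/n,\epsilon^2/d\}$ \citep[Section 3.2, with one sample per user]{lowy}. Together with Theorem~\ref{thm:lower}, this shows that both terms of \eqref{eq:psi} are necessary once $G$ is large enough. So Corollary~\ref{cor:mean} gives the optimal trade-off for every budget above a polylogarithmic threshold.
\end{remark}

\section{Convergence of algorithms for DP-SCO}

In this section, $K\ge1$ is a free parameter, and the upper bounds assume $n\ge\tOm(\sqrt d/\epsilon)$. The choice $K=d^{1/3}$ gives $\psi(K)=\sqrt{2\varphi}$ and the rows of Table~\ref{tab}.

\subsection{Convex case}

Under Assumption~\ref{as:smooth}, the heavy-tailed part of each loss is linear, because $\|\nabla f(x,\xi)-\nabla f(x^0,\xi)\|\le LR$ on $\mathcal X_R$. One call to AFilter therefore serves the whole run. The remainder is handled by localization \citep{fkt,alt}.

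\begin{theorem}[Convex case]\label{thm:convex}
Let Assumptions~\ref{as:pop} and~\ref{as:smooth} hold, and let $\alpha\ge\tOm(\sigma R\psi(K)+LR^2\varphi)$. There is an $(\epsilon,\delta)$-DP algorithm that uses
\[
\tO\big(K+\sqrt{LR^2/\alpha}\big)
\]
batch averages and has excess risk at most $\alpha$ with probability at least $1-\beta$.
\end{theorem}

The proof is in Appendix~\ref{app:convex}.

\begin{theorem}[Lower bound for DP-SCO]\label{thm:scolower}
Take $n,d,\epsilon,\delta,\alpha_K$ as in Theorem~\ref{thm:lower}, and let $\mathcal X=\R^d$. For every $(\epsilon,\delta)$-DP algorithm with at most $K$ weighted queries, some instance satisfying Assumptions~\ref{as:pop} and~\ref{as:smooth} forces excess risk at least $cR\min\{\alpha_K,LR,G\}$ with probability at least $1/4$. For $\mu$-strongly convex instances with $\mu\le L$ and $G=2LR$, the corresponding bound is $c\min\{\alpha_K,\mu R\}^2/\mu$.
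\end{theorem}

\begin{proof}
Let $x^0=0$ and $f(x,\xi)=\frac\lambda2\|x\|^2-\langle x,\xi\rangle$, where $\xi$ has mean $g_\star$ with $\|g_\star\|\le\alpha$. A gradient query is equivalent to a weighted query on the $\xi_j$. The minimizer is $g_\star/\lambda$, and the excess risk is $\|\lambda x-g_\star\|^2/(2\lambda)$. Apply Theorem~\ref{thm:lower} to the estimator $\lambda x$. For the first claim take $\alpha=\min\{\alpha_K,LR,G/2\}$ and $\lambda=\alpha/R$. For the second take $\alpha=\min\{\alpha_K,\mu R\}$ and $\lambda=\mu$.
\end{proof}

\begin{remark}
If $LR\varphi^{1/2}\le\sigma$, Theorem~\ref{thm:convex} attains $\alpha=\tO(\sigma R\varphi^{1/2})$, the minimax rate with unrestricted access \citep{lowy}. Whenever this accuracy is below $cR\min\{LR,G\}$, Theorem~\ref{thm:scolower} shows that it requires $\tOm(d^{1/3})$ queries. In sufficiently high dimension, $\Omega(\sqrt{LR^2/\alpha})$ queries are needed even without noise or privacy \citep{nesterov,ws}. So the count in Theorem~\ref{thm:convex} is then optimal up to logarithms.
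\end{remark}

\begin{remark}\label{rem:jin}
The convex guarantees of \citet{jin} use $N=\tO(\varphi^{-2/7})$ batch averages. For fixed $\varphi$ this number grows only polylogarithmically in $d$, and Theorem~\ref{thm:scolower} rules that out for an accurate private method. There is no contradiction, because their privacy theorem assumes $\epsilon\le c_1Nm^2/n^2$ for batch size $m$, which fails in this regime. Our lower bound shows that such a restriction cannot be removed by a better privacy analysis.
\end{remark}

\subsection{Strongly convex case}

As in \citet{jin}, we pass to strongly convex objectives by restarting.

\begin{theorem}[Strongly convex case]\label{thm:sc}
Let $\mathcal X=\R^d$, and let Assumption~\ref{as:pop} hold with unbiasedness and the variance bound valid on all of $\R^d$. Suppose that $f$ is $L$-smooth and $\mu$-strongly convex, and that $1/\psi(K)\ge\tOm(L/\mu)$. There is an $(\epsilon,\delta)$-DP algorithm whose excess risk is
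\[
\tO\big(\sigma^2\psi(K)^2/\mu\big)
\]
with probability at least $1-\beta$. It uses $\tO(KL^2/\mu^2)$ batch averages, or $\tO(K+\sqrt{L/\mu})$ under Assumption~\ref{as:smooth}.
\end{theorem}

The proof is in Appendix~\ref{app:sc}.

\subsection{Non-smooth case}\label{sec:nonsmooth}

Without smooth losses, the outliers can change at every iterate. Calling AFilter once per step on fresh records would leave too much bias. Algorithm~\ref{alg:tree} instead re-estimates the gradient sum over every dyadic block of steps, as in the tree mechanism \citep{dnpr,kairouz}. Longer blocks get slightly smaller stepsizes, and this slack absorbs estimation errors that need not be centered. The constraint is handled by the reduction of \citet{co}.

A dyadic interval of level $\ell$ is a set $[a2^\ell,(a+1)2^\ell)$ of integers. Let $\mathcal I(t)$ be the partition of $[0,t)$ into dyadic intervals given by the binary expansion of $t$.

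\begin{algorithm}[h]
\caption{Dyadic gradient method with AFilter}\label{alg:tree}
\textbf{Input}: $x^0$, number of steps $N=2^J\ge2$, stepsizes $\eta_\ell=(2-\ell/J)\eta$.
\begin{algorithmic}[1]
\STATE Draw $\lfloor n\epsilon/2\rfloor$ random records. Form disjoint batches $B_0,\dots,B_{N-1}$ of size $m=\lfloor n\epsilon/(2N)\rfloor$ from them.
\FOR{$t=0$ \textbf{to} $N-1$}
\STATE Set $y^t=x^0-\sum_{I\in\mathcal I(t)}\eta_{\mathrm{level}(I)+1}\widehat S_I$ and $x^t=\Proj_{\mathcal X_R}(y^t)$.
\STATE Let $v^t$ be the unit vector along $y^t-x^t$, or $0$ if $y^t=x^t$.
\STATE For each dyadic interval $I$ with last element $t$, run AFilter on $\{\nabla f(x^l,\xi_j):l\in I,\ j\in B_l\}$, with both $\sigma$ and $G$ set to $\sigma+G$. With its output $\widehat g_I$, set $\widehat S_I=|I|\,\widehat g_I+G\sum_{l\in I}v^l$.
\ENDFOR
\STATE \textbf{return} $\bar x=\frac1N\sum_{t<N}x^t$.
\end{algorithmic}
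\end{algorithm}

\begin{theorem}[Non-smooth case]\label{thm:nonsmooth}
Let Assumption~\ref{as:pop} hold and let $1/\varphi\ge\tOm(N)$. Algorithm~\ref{alg:tree} is $(\epsilon,\delta)$-DP and uses $\tO(NK)$ batch averages. For a suitable $\eta$, with probability at least $1-\beta$,
\[
f(\bar x)-f(x^*)\le\tO\Big(\frac{GR}{\sqrt N}+(\sigma+G)R\,\psi(K)\Big).
\]
In particular, excess risk $\tO((\sigma+G)R\varphi^{1/2})$ is attained with $\tO(d^{1/3}/\varphi)$ batch averages.
\end{theorem}

The proof is in Appendix~\ref{app:nonsmooth}.

\section{Conclusions}

Averaging before clipping need not cost any accuracy beyond logarithms, provided that about $d^{1/3}$ averages are available. With fewer, every private algorithm loses, at the rate given by \eqref{eq:psi}. For smooth convex losses this cost is paid once and is added to the non-private query complexity.

The results have limitations. The powers of the logarithms are large, so Algorithm~\ref{alg:mean} is not a practical method as written, and we report no experiments. The lower bounds concern access to aggregated gradients. They do not apply when per-sample directional derivatives are available, since these reveal per-sample norms cheaply \citep{bu}. In the non-smooth case the dependence on $d$ is optimal, but we do not know whether the product $d^{1/3}/\varphi$ can be replaced by a sum.

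\appendix
\section{Missing proofs}

\subsection{Proof of Lemma~\ref{lem:score}}\label{app:score}

For a sketch $S$ write $Z=S^\top S-I$. We use three facts, each valid w.h.p.\ for fixed arguments of size polynomial in $n$ and $d$.
\begin{itemize}
\item[(S1)] $\|U^\top ZV\|_F\le C\sqrt{\Lambda/k}\,\|U\|_F\|V\|_F$. For vectors this is Bernstein's inequality for an average of $k$ products of sub-Gaussian variables. For matrices, apply it to each pair of columns. The vector case also gives $\|SV\|_F^2=(1\pm0.1)\|V\|_F^2$.
\item[(S2)] If $\|V\|\le2$ and $\|V\|_F^2\le4r$, then $\|V^\top ZV\|\le C\sqrt{r/k}$. This is the sub-Gaussian covariance bound in terms of effective rank, for $\Lambda\le r\le k$ \citep{kl,cnw}.
\item[(S3)] For symmetric $M$, independent sketches $S_1,S_2$, and all $j$,
\[
|(S_1^\top S_1MS_2^\top S_2-M)_{jj}|\le C\Lambda\big(\|M\mathbf e_j\|/\sqrt k+\|M\|_F/k\big).
\]
Here $\mathbf e_j$ is a coordinate vector. To see this, expand the matrix as $Z_1M+MZ_2+Z_1MZ_2$ and apply (S1) to the first two terms. For the third, apply (S1) to $MZ_2\mathbf e_j$, and then again conditionally on $S_2$.
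\end{itemize}

Let $V=X(I+X^\top X)^{-1/2}$, with rows $v_j$. Then $P:=P(X)=VV^\top$, $\|V\|\le1$, $\|V\|_F^2\le r$ and $\|v_j\|^2=\tau_j$. Put $E=V^\top Z_0V$, so that $\|E\|\le C\Lambda^{-4}$ by (S2). The estimator \eqref{eq:score} is
\[
\widehat\tau(X)=\diag(S_1^\top S_1\widetilde PS_2^\top S_2),\qquad \widetilde P=V(I+E)^{-1}V^\top .
\]

\emph{Part (a).} We have $|\widetilde P_{jj}-\tau_j|\le C\Lambda^{-4}\tau_j$, $\|\widetilde P\mathbf e_j\|\le2$ and $\|\widetilde P\|_F\le2\sqrt r$. Apply (S3) conditionally on $S_0$, and note that $\Lambda/\sqrt k=\Lambda^{-3}\theta$ and $\Lambda\sqrt r/k=\Lambda^{-7}\theta$.

\emph{Part (b).} Let $\Delta=\|D-I\|_F$, $J=V^\top(D^2-I)V$ and $E'=V^\top DZ_0DV$. The matrices that correspond to $P$ and $\widetilde P$ for $DX$ are
\[
P'=DV(I+J)^{-1}V^\top D,\qquad \widetilde P'=DV(I+J+E')^{-1}V^\top D .
\]
Here $\|J\|\le0.21+3\theta\le1/4$ and $\|E'\|\le C\Lambda^{-4}$, so all the inverses have norm at most $2$. Since $\|v_j\|^2\le3\theta$, and by (S1),
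\begin{equation}\label{eq:pert}
\|(D-I)V\|_F+\|J\|_F\le C\sqrt\theta\,\Delta,\qquad
\|E-E'\|_F\le C\sqrt{\Lambda r/k}\,\sqrt\theta\,\Delta\le C\Lambda^{-3}\sqrt\theta\,\Delta .
\end{equation}
By the resolvent identity, $M=\widetilde P-\widetilde P'$ satisfies $\|M\|_F\le C\sqrt\theta\Delta$. Now
\[
e(X)-e(DX)=\diag(S_1^\top S_1MS_2^\top S_2-M)+\diag\big((\widetilde P-P)-(\widetilde P'-P')\big).
\]
By (S3), the first term restricted to $\mathcal J$ has norm at most
\[
C\Lambda\|M\|_F\big(k^{-1/2}+|\mathcal J|^{1/2}/k\big)\le C\Lambda^{-3}\sqrt\theta\,\|M\|_F\le C\Lambda^{-3}\theta\Delta .
\]
The $j$th entry of the second term is $v_j^\top Qv_j-D_{jj}^2v_j^\top Q'v_j$, where
\[
Q=-(I+E)^{-1}E,\qquad Q'=-(I+J+E')^{-1}E'(I+J)^{-1}.
\]
We have $\|Q'\|\le C\Lambda^{-4}$. Changing one factor at a time and using \eqref{eq:pert} gives $\|Q-Q'\|_F\le C\Lambda^{-3}\sqrt\theta\Delta$. For every matrix $B$,
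\[
\sum_j(v_j^\top Bv_j)^2\le3\theta\|BV^\top\|_F^2\le3\theta\|B\|_F^2 .
\]
So the second term has norm at most $\sqrt{3\theta}\|Q-Q'\|_F+3\theta\|Q'\|\|D^2-I\|_F\le C\Lambda^{-3}\theta\Delta$. \qed

\subsection{Proof of Lemma~\ref{lem:filter}}\label{app:filter}

Write $\tau(u)=\tau(X(u))$ and $\rho(u)=\tau(u)/\theta-\one+u/H$. Then $\rho$ is the gradient of
\[
\Psi(u)=\theta^{-1}\ln\det\Big(I+\sum_je^{u_j}a_ja_j^\top\Big)-\sum_ju_j+\frac{\|u\|^2}{2H}.
\]
The Jacobian of $\tau$ is $\diag(\tau)-P\circ P$, where $P=P(X(u))$ and $\circ$ is the entrywise product. It is diagonally dominant because $\sum_lP_{jl}^2\le\tau_j$, and $P\circ P\succeq0$. Hence
\begin{equation}\label{eq:hess}
H^{-1}I\preceq\nabla^2\Psi(u)\preceq\big(H^{-1}+\max_j\tau_j(u)/\theta\big)I .
\end{equation}

Let $u^*$ minimize $\Psi$ on $[-H,0]^n$, and put $\tau^*=\tau(u^*)$. If $u_j=-H$, then $\tau_j(u)\le e^{-H/2}<\theta$ and $\rho_j(u)<0$. So the lower constraint is inactive, and
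\[
\rho_j(u^*)\le0,\quad\text{with equality unless }u_j^*=0 .
\]
In particular $\tau_j^*\le2\theta$. The set $\mathcal A=\{j:\tau_j^*>\theta/2\}$ has at most $2r/\theta=2r^{3/2}$ elements, and $u^*$ vanishes outside it.

\emph{Convergence in the maximum norm.} Fix $u$ in the box and let $\Delta=\|u-u^*\|_\infty\le H$ and $b_j=u_j-u_j^*$. Comparing the matrices inside the determinant at $u$ and $u^*$ gives
\begin{equation}\label{eq:ratio}
e^{b_j-\Delta}\tau_j^*\le\tau_j(u)\le e^{b_j+\Delta}\tau_j^* .
\end{equation}
We claim that line 6, with $\rho$ in place of $\widehat\rho$, leaves every coordinate within $(1-\frac1{5H})\Delta$ of $u^*$.

For the upper bound we may assume $u_j^*<0$, since otherwise the projection enforces it. Then $\rho_j(u^*)=0$. With $x=\Delta-b_j\ge0$, inequality \eqref{eq:ratio} gives $\min\{\rho_j(u),1\}\ge\Delta/H-3x$. Before projection, the new deviation is therefore at most
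\[
\Delta-x-\tfrac15(\Delta/H-3x)\le(1-\tfrac1{5H})\Delta .
\]
For the lower bound put $x=\Delta+b_j\ge0$. Then $\rho_j(u)\le2(e^x-1)+x-\Delta/H$. Treating $x\le1$ and $x>1$ separately, we get $\min\{\rho_j(u),1\}\le5x-\Delta/H$. So the new deviation is at least $-(1-\frac1{5H})\Delta$. Projection preserves both bounds, which proves the claim.

The sketches are fresh, so Lemma~\ref{lem:score}(a) applies at every step. It gives
\[
|\min\{\widehat\rho_j,1\}-\min\{\rho_j,1\}|\le C\Lambda^{-3},
\]
because both minima equal $1$ when $\tau_j>4\theta$. Consequently, w.h.p., for all $t\ge\Lambda^3$,
\begin{equation}\label{eq:close}
\|u^t-u^*\|_\infty\le He^{-\Lambda/5}+CH\Lambda^{-3}\le C/\Lambda .
\end{equation}
At these times $\tau_j(u^t)\le3\theta$ by \eqref{eq:ratio}, and $\widehat\rho_j<1$ for all $j$. For $j\notin\mathcal A$ we have $\widehat\rho_j\le-1/4$ and $u_j^t\ge-C/\Lambda$, so $u_j^{t+1}=0$. This proves (a).

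\emph{Stability.} Primes refer to the matrix with row $i$ set to zero, which is also admissible. In the rest of the proof, vector norms omit coordinate $i$. Note that $\rho_j'$ does not depend on $u_i$ for $j\ne i$.

By the Sherman--Morrison formula, $\tau_j'(u)-\tau_j(u)=P_{ij}^2/(1-\tau_i)$ for $j\neq i$. Moreover $P_{ij}^2\le\tau_i\tau_j$ and $\sum_jP_{ij}^2\le\tau_i$. So whenever $\max_j\tau_j(u)\le3\theta$,
\begin{equation}\label{eq:drop}
\|\rho'(u)-\rho(u)\|\le C\sqrt\theta\le C\Lambda^{-3}.
\end{equation}
Strong convexity and the optimality conditions give $\|u^*-u'^*\|\le H\|\rho'(u^*)-\rho(u^*)\|\le C/\Lambda$. By \eqref{eq:close}, for $t\ge\Lambda^3$ the whole segment from $u^t$ to $u'^t$ is within $C/\Lambda$ of $u'^*$ in the maximum norm. On this segment $\tau'_j\le3\theta$. By \eqref{eq:hess}, the map $u\mapsto u-\rho'(u)/5$ is $(1-\frac1{5H})$-Lipschitz there.

Let $d_t=\|u^t-u'^t\|$. Outside $\mathcal J=\mathcal A\cup\mathcal A'$, both next iterates vanish. We have $X'(u'^t)=DX(u^t)$ with $D_{ii}=0$ and $D_{jj}=e^{(u'^t_j-u^t_j)/2}$, so $\|D-I\|_F\le1+d_t$. Combining the Lipschitz bound, \eqref{eq:drop} and Lemma~\ref{lem:score}(b), we get w.h.p.
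\[
d_{t+1}\le\Big(1-\frac1{5H}\Big)d_t+C\Lambda^{-3}(1+d_t)\le\Big(1-\frac1{10H}\Big)d_t+C\Lambda^{-3}.
\]
At $t=\Lambda^3$ we have $d_t\le\sqrt n$. After $\Lambda^3$ more steps, $d_t\le\sqrt n\,e^{-\Lambda/10}+C/\Lambda\le1$. \qed

\subsection{Proof of Theorem~\ref{thm:privacy}}\label{app:privacy}

\emph{The release.} Let $A$ be admissible, and compare lines 4--9 on $A$ and on $A$ with one row set to zero. Use the same sketches in both runs, and fix them so that Lemma~\ref{lem:filter} holds. The final matrices are $X$ and $DX$ with $\|D-I\|_F\le2$. With $\lambda=\gamma^2\theta\le1$, the law of $y$ in the first run is
\[
\mathcal N\big(X^\top\one,\ \gamma^2(X^\top X+\lambda I)\big).
\]
The matrix $W=X(X^\top X+\lambda I)^{-1/2}$ has norm at most $1$. Its rows have squared norm at most $3\theta/\lambda=3/\gamma^2$. After whitening, the two laws are $\mathcal N(0,I)$ and $\mathcal N(b,I+J)$, where
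\[
\|b\|=\gamma^{-1}\|W^\top(D-I)\one\|\le2/\gamma,\qquad \|J\|_F=\|W^\top(D^2-I)W\|_F\le C/\gamma .
\]
Under either law, the log-likelihood ratio is a quadratic polynomial in a standard Gaussian vector. Its mean is $O(\gamma^{-2})$, and its linear and quadratic coefficients have Euclidean and Frobenius norm $O(1/\gamma)$. By the Gaussian and Hanson--Wright tail bounds, it is w.h.p.\ at most $C\Lambda/\gamma=C\Lambda^{-2}$ in absolute value.

Two admissible matrices that differ only in row $i$ become equal when that row is set to zero. Their output laws are therefore $(\frac1{2\Lambda},\text{negligible})$-close.

\emph{The test.} Fix two neighboring datasets, and use the same signs and sketch in lines 1--2. Let $m_v=\max_{j\in v}\|a_j\|$. Always $s_v\le nm_v$. Since $\max_\pm\|b\pm a\|\ge\|a\|$, each signed sum has norm at least $m_v$ with probability at least $1/2$. So w.h.p.\ $s_v\ge m_v$ for all nodes and both datasets.

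On this event, the parent of a heavy node is heavy. Hence $N_{\rm h}$ is the total number of heavy nodes, capped at $6h\Lambda^2$. Changing record $i$ affects only the at most $h$ nodes that contain it, and changes $SA$ by rank one. So $q$ has sensitivity $1$, and the test is $\frac1{2\Lambda}$-DP.

Next suppose $\rk(A)>r$. Choose $t\le1$ so that $V=tA(I+A^\top A)^{-1/2}$ has $\|V\|_F^2=r$. Then $VV^\top\preceq AA^\top$, and by (S1) and (S2), w.h.p.
\[
\rk(SA)\ge\rk(SV)\ge\frac{\|SV\|_F^2}{1+\|SV\|^2}\ge\frac r4 .
\]
In that case $q\ge r/8>5\Lambda^2$.

Fix signs and a sketch for which these statements hold. If $q>5\Lambda^2$ on one dataset, then both runs stop at line 2 w.h.p. Otherwise both matrices have $\rk(A)\le r$, and both searches are complete. After line 3 all rows then have norm at most $e^\Lambda n^h\le e^{H/4}$, so both matrices are admissible. They still differ only in row $i$, because whether a leaf is heavy depends only on its own record. Composing the test with the release proves the privacy claim.

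\emph{Cost.} The algorithm makes $O(\Lambda^4+k\Lambda^3)$ weighted queries. Those in lines 1--2 are signed sums and cost two batch averages each. For the later ones, truncate the weights at $\pm e^\Lambda$, which w.h.p.\ changes nothing, and round them to $CH$ binary digits. Each query is then a linear combination of $O(H)$ batch averages.

For admissible $A$, the rounding moves each answer by at most $e^{-C'H}$, where $C'$ can be made as large as we like. This moves each $\widehat\tau_j$ by at most $\Lambda^{-3}\theta/n$. Both parts of Lemma~\ref{lem:score} absorb such an error, since $\|D-I\|_F\ge1$. In line 8 the independent noise $\gamma^2\sqrt\theta z$ makes the effect of rounding negligible in total variation. So all our guarantees hold for the rounded algorithm. \qed

\subsection{Proof of Theorem~\ref{thm:accuracy}}\label{app:accuracy}

\emph{The data.} Let $b_j=g_j-g_\circ$ and $\mathcal O=\{j:\|b_j\|>\sigma\sqrt n\}$. The variables $\min\{\|b_j\|^2/(n\sigma^2),1\}$ lie in $[0,1]$ and have conditional means at most $1/n$. So the exponential of their sum has expectation at most $e^{e-1}$, and w.h.p.
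\begin{equation}\label{eq:reg}
|\mathcal O|\le\Lambda,\qquad \sum_{j\notin\mathcal O}\|b_j\|^2\le\Lambda n\sigma^2 .
\end{equation}
Truncation at $\sigma\sqrt n$ changes each conditional mean by at most $\sigma/\sqrt n$. Bernstein's inequality for martingales in Hilbert space \citep{pinelis} bounds the norm of a sum by $C(\sqrt{\Lambda v}+\Lambda b)$ with probability $1-2e^{-\Lambda}$, if the increments have norm at most $b$ and total conditional variance at most $v$. Hence w.h.p.
\begin{equation}\label{eq:sum}
\Big\|\sum_{j\notin\mathcal O}b_j-n(\bar g-g_\circ)\Big\|\le C\Lambda\sigma\sqrt n .
\end{equation}
Fix data satisfying \eqref{eq:reg} and \eqref{eq:sum}.

\emph{The test passes.} Rows outside $\mathcal O$ have norm at most $e^\Lambda$. So every heavy node meets $\mathcal O$, and $N_{\rm h}\le h\Lambda$. The matrix $A$ is the sum of a matrix of rank at most $1+|\mathcal O|$ and the matrix with rows $(b_j,0)/\sqrt\kappa$ for $j\notin\mathcal O$ and zero elsewhere. The latter has squared Frobenius norm at most $r/\Lambda$. Thus $\rk(A)\le r$, and w.h.p.
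\[
\rk(SA)\le1+\Lambda+2r/\Lambda\le r/8 .
\]
So w.h.p.\ the test passes, the matrix after line 3 is admissible, and Lemma~\ref{lem:filter}(a) applies.

\emph{The weights.} Let $p_j\in[0,1]$ be the final multiplier of row $j$, with $p_j=0$ for rows removed in line 3. Outside $\mathcal O$, at most $2r^{3/2}$ of the $p_j$ differ from $1$. Since $\sum_{j\in\mathcal O}\tau_j\le3\theta\Lambda\le1/2$, we have $X_{\mathcal O}^\top X_{\mathcal O}\preceq\frac12(I+X^\top X)$, that is,
\[
X_{\mathcal O}^\top X_{\mathcal O}\preceq I+X_{\mathcal O^c}^\top X_{\mathcal O^c}.
\]
Evaluate both sides at $(v,-\langle v,g_\circ\rangle/G)$ with $v=b_j/\|b_j\|$. This gives
\[
p_j^2\|b_j\|^2\le2\kappa+\Lambda n\sigma^2\le2\Lambda n\sigma^2\qquad(j\in\mathcal O).
\]
Together with \eqref{eq:reg}, \eqref{eq:sum} and Cauchy--Schwarz, it follows that
\[
\sum_jp_j^2\|b_j\|^2\le3\Lambda^2n\sigma^2,\qquad
\Big\|\sum_jp_jb_j-n(\bar g-g_\circ)\Big\|\le C\Lambda^{3/2}r^{3/4}\sigma\sqrt n .
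\]

\emph{The output.} Put $\omega_j=p_j(1+\gamma\zeta_j)$, $z=(z',z_0)$ and $s=\gamma^2\sqrt{\theta\kappa}=\Lambda^7r^{-3/4}\sigma\sqrt n$. Then $\widehat g-g_\circ=U/T$, where
\[
U=\sum_j\omega_jb_j+s(z'-z_0g_\circ/G),\qquad T=\sum_j\omega_j+sz_0/G .
\]
Gaussian tail bounds give, w.h.p.,
\[
\|U-n(\bar g-g_\circ)\|\le\Lambda^{O(1)}\sigma\sqrt n\,(r^{3/4}+\sqrt d\,r^{-3/4}),\qquad
|T-n|\le2r^{3/2}+\Lambda^4\sqrt n\le n/2 .
\]
Finally, $\widehat g-\bar g=(U-T(\bar g-g_\circ))/T$. The result follows from $\|\bar g-g_\circ\|\le\sigma$ and $2r^{3/2}\le r^{3/4}\sqrt n$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The notation of this subsection is independent of \eqref{eq:par}. Let $C_1$ be a large constant. If $\alpha\le C_1\sigma/\sqrt n$, the claim follows from the two-point bound for the Gaussians with means $\pm c\alpha\mathbf e_1$ and covariance $\sigma^2\mathbf e_1\mathbf e_1^\top$. So let $t=\alpha/\sigma\ge C_1/\sqrt n$. Suppose, for a contradiction, that $\|\widehat g-g_\star\|<c\alpha$ with probability above $3/4$ on every distribution allowed in the theorem.

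We grant the algorithm one extra query and replace $K$ by $\min\{K+1,n\}$. Put $\Lambda=4\ln n$ and $p=\lceil C_1(K+\Lambda)\rceil$, and rescale so that $\sigma^2=2pd$.

\paragraph{The instance.} Let $U\in\R^{d\times p}$ and $\zeta_0,\dots,\zeta_n\in\R^p$ be independent standard Gaussians, and put $g_j=U(t\zeta_0+\zeta_j)$. Given $(U,\zeta_0)$, these are i.i.d.\ with mean $g_\star=tU\zeta_0$ and variance $\|U\|_F^2$. Call the joint law $\PP_0$.

Let $v\sim\mathcal N(0,I_d)$ be independent of these variables. Under the law $\PP_{i,\vartheta}$, record $g_i$ is replaced by $g_i+\sqrt\vartheta\,v$. With $\Gamma=I+t^2\one\one^\top$ and $b_i=\Gamma^{-1/2}\mathbf e_i$, the data matrix is then
\[
\Gamma^{1/2}\big(ZU^\top+\sqrt\vartheta\,b_iv^\top\big),
\]
where $Z\in\R^{n\times p}$ is standard Gaussian.

Since $\Gamma$ is known and invertible, we may assume that the algorithm queries the matrix in parentheses. By Gram--Schmidt and padding, we may also assume that its queries $w_1,\dots,w_K$ are orthonormal, with $w_1=\one/\sqrt n$. Let $W$ have these rows, let $Y\in\R^{K\times d}$ hold the answers, and put
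\[
X=WZ,\qquad a_i=Wb_i,\qquad M=XX^\top+\vartheta a_ia_i^\top ,
\]
with $\vartheta=0$ under $\PP_0$. The \emph{view} consists of the algorithm's coins, $Y$ and $M$. Let $\widehat v=\widehat g/\|\widehat g\|$, or a fixed unit vector if $\widehat g=0$. The following quantities are functions of the view:
\[
\ell_i=\|a_i\|^2+1/n,\qquad q_i=a_i^\top M^{-1}a_i,\qquad \omega_i=\langle\widehat v,Y^\top M^{-1}a_i\rangle .
\]
Because $\Gamma\succeq I$, we have $\ell_i\le2$ and $\sum_i\ell_i\le2K$.

\begin{lemma}\label{lem:view}
Let $\bar p=(p-K-1)/2$ and $\mathcal L_{i,\vartheta}=(1-\vartheta q_i)_+^{\bar p}\,e^{\vartheta\|a_i\|^2/2}$.
\begin{itemize}
\item[(a)] Under $\PP_0$, the matrix $X$ is standard Gaussian and independent of $U$.
\item[(b)] For $\vartheta>0$, the view has density $\mathcal L_{i,\vartheta}$ under $\PP_{i,\vartheta}$ relative to $\PP_0$. Under $\PP_{i,\vartheta}$ and given the view, $\langle\widehat v,v\rangle\sim\mathcal N(\sqrt\vartheta\,\omega_i,\,1-\vartheta q_i)$.
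\item[(c)] For $\vartheta<0$, $\E_0\mathcal L_{i,\vartheta}\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $a=a_i$, $x_l=Z^\top w_l$, $\tilde x_l=(x_l,\sqrt\vartheta\langle w_l,b_i\rangle)$ and $\tilde U=[U,v]$. The $l$th answer is $y_l=\tilde U\tilde x_l$, and $M$ is the Gram matrix of the $\tilde x_l$. Let $M_l$ be its leading $l\times l$ block.

Condition on the coins and on $(\tilde x_j,y_j)_{j<l}$. This fixes $w_l$. By induction, $Z$ and $\tilde U$ are then independent Gaussian matrices, conditioned only on the linear constraints $Z^\top w_j=x_j$ and $\tilde U\tilde x_j=y_j$. Since $w_l$ is orthogonal to the earlier queries, $x_l$ is a fresh standard Gaussian, independent of $\tilde U$. This proves (a).

Let $\pi_l(B)\propto\det(B)^{(p-l-1)/2}e^{-\operatorname{tr}B/2}$ be the Wishart density on positive definite $l\times l$ matrices, extended by zero. The last row of $M_l$ has conditional density
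\begin{equation}\label{eq:wishart}
\frac{\pi_l(M_l-\vartheta a_{\le l}a_{\le l}^\top)}{\pi_{l-1}(M_{l-1}-\vartheta a_{<l}a_{<l}^\top)} .
\end{equation}
This depends on the past only through the view, because $a_{\le l}$ is fixed before the $l$th answer. Given $\tilde x_l$ as well, $y_l$ is Gaussian. Its mean and covariance are the regression formulas in $M_l$ and $y_1,\dots,y_{l-1}$, which do not involve $\vartheta$.

Multiplying over $l$, the likelihood ratio of the view telescopes to $\pi_K(M-\vartheta aa^\top)/\pi_K(M)=\mathcal L_{i,\vartheta}$. Regressing the last column of $\tilde U$ on all $K$ constraints gives $v\sim\mathcal N(\sqrt\vartheta\,Y^\top M^{-1}a,(1-\vartheta q_i)I_d)$. This proves (b).

For $\vartheta<0$, expression \eqref{eq:wishart} is still a translate of a probability density in the last row. So it integrates to at most $1$ over $\{M_l\succ0\}$. The partial ratios therefore form a supermartingale under $\PP_0$, which proves (c).
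\end{proof}

\paragraph{Step 1: a small shift cannot be detected.} Call the numbers $2^j/n$, $0\le j\le3\log_2n$, \emph{scales}. Let $\mathcal G$ be the event that $M\succeq pI/2$ and that $\mathcal L_{i,-\sqrt p/\ell}\le e^\Lambda$ for all $i$ and all scales $\ell$. Under $\PP_0$, the least singular value of $X$ is at least $\sqrt p-\sqrt K-\sqrt{2\Lambda}$ with probability at least $1-e^{-\Lambda}$. With Lemma~\ref{lem:view}(c) and Markov's inequality, this gives $\PP_0(\mathcal G^c)\le n^{-2}$.

On $\mathcal G$ we have $q_i\le2\ell_i/p$. Take a scale $\ell\in[\ell_i,2\ell_i]$. From $\ln\mathcal L_{i,-\sqrt p/\ell}\le\Lambda$ and $\ln(1+x)\ge x-x^2/2$ we get
\[
\bar pq_i-\frac{\|a_i\|^2}2\le\frac{\Lambda\ell}{\sqrt p}+\frac{\bar p\sqrt p\,q_i^2}{2\ell}\le\frac{3\Lambda\ell_i}{\sqrt p}.
\]
For $0<\vartheta\le\sqrt p/\ell_i$ we have $\vartheta q_i\le1/2$. Then $\ln(1-x)\ge-x-x^2$ gives $\ln\mathcal L_{i,\vartheta}\ge-4\Lambda\vartheta\ell_i/\sqrt p$. Put $\vartheta_\ell=\sqrt p/(8\Lambda\ell)$. We conclude that on $\mathcal G$, for all $i$ and all scales $\ell$,
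\begin{equation}\label{eq:LR}
\mathcal L_{i,\vartheta_\ell}\ge1-\frac{\ell_i}{2\ell}.
\end{equation}
(If $\vartheta_\ell>\sqrt p/\ell_i$, the right side is negative.)

\paragraph{Step 2: privacy bounds each $\omega_i$.} Let $T=\langle\widehat v,v\rangle$ and $B=\sqrt{2\Lambda}$. Under $\PP_0$, $T$ is standard normal. For fixed $(U,Z,v)$, the datasets under $\PP_0$ and $\PP_{i,\vartheta}$ are neighbors. So privacy gives
\[
\PP_{i,\vartheta}\{|T|>B\}\le2e^{1-\Lambda}+\delta\le2n^{-2}.
\]
On the other hand, by Lemma~\ref{lem:view}(b) and \eqref{eq:LR},
\[
\PP_{i,\vartheta_\ell}\{|T|>B\}\ge\tfrac14\,\PP_0\big\{\mathcal G,\ \ell_i\le\ell,\ \sqrt{\vartheta_\ell}\,|\omega_i|>B\big\}.
\]
A union bound gives an event $\mathcal G'\subseteq\mathcal G$ with $\PP_0(\mathcal G'^c)\le C\Lambda/n$ on which
\begin{equation}\label{eq:each}
\sqrt{\vartheta_\ell}\,|\omega_i|\le B\qquad\text{for all $i$ and all scales }\ell\ge\ell_i .
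\end{equation}

\paragraph{Step 3: privacy bounds the sum.} Fix a scale $\ell_\circ\in[K/(n\epsilon),2K/(n\epsilon)]$ and let $\vartheta=\vartheta_{\ell_\circ}$. Then $\sum_i\ell_i/\ell_\circ\le2n\epsilon$. Let $\chi$ denote truncation to $[-2B,2B]$. Let $m_i=\E_{i,\vartheta}[\chi(T)\mid\text{view}]$, defined as $0$ where $\mathcal L_{i,\vartheta}=0$.

Since $\E_0\chi(T)=0$, privacy gives $\E_{i,\vartheta}m_i\le2B(e^\epsilon-1)+4B\delta\le8B\epsilon$. By \eqref{eq:LR}, the total variation distance between the two laws of the view is
\[
\E_0(1-\mathcal L_{i,\vartheta})_+\le\E_0\ell_i/(2\ell_\circ)+n^{-2}.
\]
As $|m_i|\le2B$, summing over $i$ gives
\begin{equation}\label{eq:m}
\E_0\sum_im_i\le CBn\epsilon .
\end{equation}

Now work on $\mathcal G'$. If $\ell_i\le\ell_\circ$, then \eqref{eq:each} says that the conditional mean of $T$ lies in $[-B,B]$, so $|m_i-\sqrt\vartheta\omega_i|\le Ce^{-\Lambda}$. If $\ell_i>\ell_\circ$, then \eqref{eq:each} at a scale in $[\ell_i,2\ell_i]$ gives $\sqrt\vartheta|\omega_i|\le B\sqrt{2\ell_i/\ell_\circ}$, so $|m_i-\sqrt\vartheta\omega_i|\le4B\ell_i/\ell_\circ$. These differences sum to at most $CBn\epsilon$.

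Let $\Omega=\sum_i\omega_i$. By \eqref{eq:m} and $n\epsilon\ge1$,
\[
\sqrt\vartheta\,\E_0[\Omega\one_{\mathcal G'}]\le CBn\epsilon+2Bn\,\PP_0(\mathcal G'^c)\le CB\Lambda n\epsilon .
\]
Since $\vartheta\ge\sqrt p\,n\epsilon/(16\Lambda K)$, this yields
\begin{equation}\label{eq:upper}
\E_0[\Omega\one_{\mathcal G'}]\le C\Lambda^2\sqrt{n\epsilon K/\sqrt p}.
\end{equation}

\paragraph{Step 4: accuracy forces the sum to be large.} Work under $\PP_0$ and let $s=\sqrt{t^2+1/n}$, so that $t\le s\le2t$. The sample mean is $\bar g=sUx_1$, and $\sum_ia_i=\mathbf e_1/s$. Let $x^\perp$ be the component of $x_1$ orthogonal to $x_2,\dots,x_K$. Then
\[
\Omega=\frac{\langle\widehat v,u\rangle}{s},\qquad u=Y^\top M^{-1}\mathbf e_1=\frac{Ux^\perp}{\|x^\perp\|^2}.
\]
By Lemma~\ref{lem:view}(a), $\|x^\perp\|^2\sim\chi^2_{p-K+1}$, and
\[
\E_0\|u\|^2=\frac d{p-K-1}\le1.01\,\frac dp,\qquad \E_0\|U(x_1-x^\perp)\|^2=d(K-1),\qquad \E_0\|\bar g-g_\star\|^2=\frac{pd}n .
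\]
For large $C_1$ and $d$, Markov's and Chebyshev's inequalities show that all of the following hold with probability at least $0.999$:
\begin{itemize}
\item $\|U\|_F^2\le\sigma^2$ and $\|g_\star\|\le\alpha$, so the distribution is allowed in the theorem;
\item $\|x^\perp\|^2=(1\pm0.01)p$ and $\|Ux^\perp\|=(1\pm0.01)\sqrt{pd}$;
\item $\|g_\star-sUx^\perp\|\le0.01\,s\sqrt{pd}$.
\end{itemize}
If in addition $\|\widehat g-g_\star\|<c\alpha$ with $c\le0.01$, then $\langle\widehat v,u\rangle\ge0.9\sqrt{d/p}$. For large $n$, this inequality and $\mathcal G'$ hold together with probability at least $0.74$. On the rest of $\mathcal G'$ we use $\langle\widehat v,u\rangle\ge-\|u\|$ and Cauchy--Schwarz. Therefore
\[
\E_0[\Omega\one_{\mathcal G'}]\ge\big(0.74\cdot0.9-\sqrt{0.26\cdot1.01}\big)\frac{\sqrt{d/p}}s\ge\frac{\sqrt{d/p}}{20\,t}.
\]
Comparing with \eqref{eq:upper} and using $p\le C\Lambda K$ gives
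\[
t\ge c'\Lambda^{-9/4}\sqrt{\frac d{n\epsilon K^{3/2}}},
\]
where $c'>0$ does not depend on $c$. For small $c$ this contradicts $\alpha\le\alpha_K$. \qed

\subsection{Proof of Theorem~\ref{thm:convex}}\label{app:convex}

Put $b=\alpha/(5R)$. Apply Corollary~\ref{cor:mean} to half of the records to obtain $\widehat g$ with $\|\widehat g-\nabla f(x^0)\|\le b$. Let $\phi(x)=f(x)+\langle\widehat g-\nabla f(x^0),x\rangle$. Split the other half into $J=\lceil\log_2(2+G/b)\rceil$ groups of size $m$. Let $\widehat f_i$ be the empirical risk of group $i$, and set
\[
\widehat\phi_i(x)=\widehat f_i(x)+\langle\widehat g-\nabla\widehat f_i(x^0),x\rangle,\qquad \lambda_i=2^ib/R .
\]

In phase $i=1,\dots,J$, minimize $\widehat\phi_i(x)+\frac{\lambda_i}2\|x-x^{i-1}\|^2$ over $\mathcal X_R$ to within distance $LR/(m\lambda_i)$ of the minimizer. The accelerated projected gradient method \citep{nesterov} does this with $\tO(1+\sqrt{L/\lambda_i})$ batch averages on every dataset. Summing over the phases gives the stated count.

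Replacing a record changes $\nabla\widehat\phi_i$ by at most $2LR/m$ on $\mathcal X_R$. So the computed point has sensitivity at most $4LR/(m\lambda_i)$. Release it with the Gaussian mechanism, and let $x^i$ be the projection of the result onto $\mathcal X_R$. The groups are disjoint, so the algorithm is $(\epsilon,\delta)$-DP.

Let $\bar x^i$ minimize $\phi(x)+\frac{\lambda_i}2\|x-x^{i-1}\|^2$ on $\mathcal X_R$. This point is independent of group $i$. By strong convexity, its distance to the empirical minimizer is at most $\|\nabla\widehat\phi_i(\bar x^i)-\nabla\phi(\bar x^i)\|/\lambda_i$. The numerator is the norm of an average of $m$ independent centered vectors of norm at most $2LR$ and variance at most $4\sigma^2$. By Bernstein's inequality and the Gaussian tail bound, with probability at least $1-\beta$ the estimate $\widehat g$ is accurate and, for all $i$,
\[
\|x^i-\bar x^i\|\le\frac{\tO(\sigma/\sqrt n+LR\varphi)}{\lambda_i}\le\frac b{\lambda_i}=2^{-i}R .
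\]

The optimality of the points $\bar x^i$ gives
\[
\phi(\bar x^1)-\phi(x^*)\le\tfrac{\lambda_1}2R^2=bR,\qquad
\phi(\bar x^{i+1})-\phi(\bar x^i)\le\tfrac{\lambda_{i+1}}2\|\bar x^i-x^i\|^2\le2^{-i}bR .
\]
Also $\phi(x^J)-\phi(\bar x^J)\le(G+b)2^{-J}R\le bR$. Summing gives $\phi(x^J)-\phi(x^*)\le3bR$. Since $f-\phi$ is linear with slope at most $b$, we get $f(x^J)-f(x^*)\le5bR=\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:sc}}\label{app:sc}

Let $R_{\min}$ be $\sigma\psi(K)/\mu$ times a sufficiently large polylogarithmic factor. Let $J\ge0$ be the least integer with $2^JR_{\min}\ge R$, and put $R_i=2^{J-i}R_{\min}$. Split the records into $J+1$ equal groups, which changes $\psi(K)$ only by a logarithmic factor.

Run $i=0,\dots,J$ starts within distance $R_i$ of $x^*$ and applies Theorem~\ref{thm:nonsmooth} to group $i$, with radius $R_i$, gradient bound $2LR_i$ and $N=\tilde\Theta(L^2/\mu^2)$. This $N$ is allowed because $\varphi\le\psi(K)^2$. The excess risk of the output is at most
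\[
\tO\Big(\frac{LR_i^2}{\sqrt N}+LR_i^2\psi(K)+\sigma R_i\psi(K)\Big)\le\frac{\mu R_i^2}8 .
\]
By strong convexity, the output is within $R_i/2$ of $x^*$, so it can start the next run. The last run has excess risk at most $\mu R_{\min}^2/8$.

Under Assumption~\ref{as:smooth}, use Theorem~\ref{thm:convex} with $\alpha=\mu R_i^2/8$ instead. Each run then costs $\tO(K+\sqrt{L/\mu})$. In both cases the groups are disjoint, so privacy is preserved, and a union bound controls the failure probability. \qed

\subsection{Proof of Theorem~\ref{thm:nonsmooth}}\label{app:nonsmooth}

\emph{Privacy and cost.} All calls use the same $\Lambda$ and $r$ from \eqref{eq:r}. The hypothesis on $N$ ensures $m\ge8r^{3/2}$. The points $x^t$ are functions of earlier outputs of AFilter, and each record takes part in $J+1\le\Lambda$ calls. By Theorem~\ref{thm:privacy} and composition, the algorithm is $(1,\delta)$-DP on the subsample, and hence $(\epsilon,\delta)$-DP. One batch query in the call for $I$ costs at most $|I|$ batch averages, one at each point $x^l$. The lengths $|I|$ sum to $N(J+1)$, so the total is $\tO(NK)$.

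\emph{Estimation errors.} Put $p^t=\nabla f(x^t)+Gv^t$ and $S_I=\sum_{t\in I}p^t$. The batch $B_t$ is independent of everything that determines $x^t$. So Theorem~\ref{thm:accuracy} applies with $g_\circ=0$. With probability at least $1-\beta$, for all $I$,
\[
\|\widehat S_I-S_I\|^2\le|I|s^2,\qquad\text{where } s=\tO\big((\sigma+G)\sqrt N\,\psi(K)\big).
\]

\emph{An induction over levels.} We claim that every dyadic interval $I$ of level $\ell$, with first element $a$, satisfies
\begin{equation}\label{eq:ind}
\sum_{t\in I}\langle p^t,y^t-y^a\rangle\le A_\ell-\frac{\eta_\ell}2\|S_I\|^2,\qquad A_\ell=\eta2^\ell(4G^2+\ell Js^2).
\end{equation}
For $\ell=0$ this follows from $\|p^t\|\le2G$. For $\ell\ge1$, let $I',I''$ be the two halves of $I$, and let $e=\widehat S_{I'}-S_{I'}$. At the first element of $I''$, the point $y^t$ equals $y^a-\eta_\ell\widehat S_{I'}$. By induction, and because $\eta_{\ell-1}=\eta_\ell+\eta/J$, the left side of \eqref{eq:ind} is at most
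\begin{align*}
&2A_{\ell-1}-\frac{\eta_{\ell-1}}2\big(\|S_{I'}\|^2+\|S_{I''}\|^2\big)-\eta_\ell\langle S_{I'}+e,S_{I''}\rangle\\
&\qquad\le2A_{\ell-1}-\frac{\eta_\ell}2\|S_I\|^2-\frac\eta{2J}\|S_{I''}\|^2+2\eta\|e\|\|S_{I''}\|\\
&\qquad\le2A_{\ell-1}+2J\eta\|e\|^2-\frac{\eta_\ell}2\|S_I\|^2 .
\end{align*}
Since $\|e\|^2\le2^{\ell-1}s^2$, this proves \eqref{eq:ind}.

\emph{Conclusion.} The projection satisfies $\langle v^t,x^t-x^*\rangle\ge0$, so $\langle v^t,y^t-x^*\rangle\ge\|y^t-x^t\|$. Hence
\[
f(x^t)-f(x^*)\le\langle\nabla f(x^t),x^t-x^*\rangle\le\langle p^t,y^t-x^*\rangle .
\]
Sum over $t$, apply \eqref{eq:ind} to $I=[0,N)$, and use $R\|S_I\|-\frac\eta2\|S_I\|^2\le R^2/(2\eta)$. By convexity,
\[
f(\bar x)-f(x^*)\le\eta(4G^2+J^2s^2)+\frac{R^2}{2\eta N}.
\]
The choice $\eta=R/((2G+Js)\sqrt N)$ gives the stated bound. For the last claim, take $K=d^{1/3}$ and the largest allowed $N$. \qed

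\end{document}
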